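# The Largest Always-Tight Model Classes in Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured predictors for tasks such as segmentation and multi-label classification often compute their output through a linear programming (LP) relaxation, whose tightness depends on the learned weights. We ask how many parameters a model can have if it must be tight for *every* weight vector. Trees have this property, but so do some models of large treewidth with tied parameters. We show that on $n$ binary variables an always-tight linear class has dimension at most $2n-1$, and that only trees attain this bound. Each fixed level of the Sherali–Adams hierarchy allows dimension $O(n)$. When singleton scores are unrestricted, every polynomial-size LP allows only $O(n\log^2 n\sqrt{\log\log n})$, against the $\Omega(n\log n)$ of junction trees. The main tool shows that clamping variables always unties a large part of a model. We also determine all convex sets of balanced models.

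## 1 Introduction

In structured prediction, several dependent labels are chosen together by maximizing a score. This problem is NP-hard in general, and a common remedy is to solve an LP relaxation. Meshi et al. (2016) studied why the relaxation is so often tight for learned scores. They attribute this to training, and report that random weights did not give tight relaxations. They also mention two ways of building tightness into a model in advance, namely trees and supermodular scores, and note that they know no tractable way of imposing the weaker condition of balance.

This raises the question of how much tightness can be obtained by design. For a fixed input, the scores available to a linear model form a vector space. Choosing a graph is only one way to choose this space, since features and shared weights can impose arbitrary linear relations among the edge scores. Such relations do give new tractable classes. For example, a grid with suitably tied weights is tight whatever their signs (Section 5). Lower bounds based on treewidth say nothing about such classes, and they leave open whether some feature map gives an always-tight model with, say, $n^{3/2}$ parameters.

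This paper shows that tying gains little. For the pairwise relaxation, trees are the unique largest linear classes (Theorem 4.2). For each fixed level of the Sherali–Adams hierarchy, the dimension remains linear in $n$ (Theorem 4.3). Our main tool is an *untying theorem*: a binary class with $D$ interaction parameters contains, after some variables are clamped, every choice of couplings on a graph of average degree at least $D/(n\ln n)$ (Theorem 4.4). Consequently, a class with unrestricted singleton scores and $n^{1+\epsilon}$ parameters has no tight LP or semidefinite relaxation of polynomial size. Along the way, we determine exactly which convex constraints enforce balance (Theorem 4.1).

## 2 Related Work

Most guarantees of tightness restrict either the graph or the individual factors. The pairwise relaxation is tight for all binary models on a graph exactly when the graph is a forest (Padberg, 1989). Higher levels of the hierarchy are tight under bounded treewidth (Wainwright and Jordan, 2008), and Rowland et al. (2017) give finer conditions. Thapper and Živný (2012) characterize the families of factors for which the basic LP is always tight. Balanced and almost balanced models are treated by Weller et al. (2016).

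In the other direction, Chandrasekaran et al. (2008) derive conditional hardness of inference from large treewidth, and Aboulker et al. (2019) bound the size of exact LPs through graph minors. Both arguments need the freedom to choose each edge score separately. In our terms, they concern coordinate subspaces. We treat arbitrary subspaces, and use the same passage to minors once the parameters have been untied.

Our question comes from Meshi et al. (2016; see also Meshi et al., 2019), whose results concern the weights produced by training. The closest results on tied weights are those of Misener et al. (2015) and Boland et al. (2017). They determine when the McCormick relaxation gives the convex hull of the graph of a single bilinear function. This is the case of Theorem 4.1 in which the convex set is a line through the origin.

Finally, our methods have precedents elsewhere. Bounding the dimension of a matrix space whose members all share a property is a classical theme (Gerstenhaber, 1958), and Meshulam (1985) used leading entries for this purpose. Section 4.2 combines a Gaussian argument from the geometry of normed spaces (Figiel et al., 1977; Lewis, 1978) with local Gaussian rounding, as used by Charikar et al. (2009).

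## 3 Background

Consider $n\ge2$ variables, each with $q\ge2$ labels. A pairwise *score* is a function
$$f(y)=\sum_i\theta_i(y_i)+\sum_{i<j}\theta_{ij}(y_i,y_j).$$
We identify scores that differ by a constant.

For $k\ge2$, the Sherali–Adams relaxation $\mathcal L_k$ consists of the families $\mu=(\mu_S)_{|S|\le k}$ of distributions that agree under marginalization. Thus $\mathcal L_2$ is the local marginal polytope, or *pairwise relaxation*. The relaxed score $\langle f,\mu\rangle$ is the sum of the expectations of the factors, and it does not depend on how $f$ is split into factors. The relaxation is *tight* for $f$ if $\max_\mu\langle f,\mu\rangle=\max_yf(y)$. It is tight on a set of scores if it is tight for each member.

A *linear class* is a vector space $W$ of scores. Tight linear classes arise in two ways:

- Fix an input $x$. If the score $w^\top\phi(x,\cdot)$ is tight for all $w$, these scores form a tight class.
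- Fix the weights, and suppose the score is an affine function of an input with full support. If it is tight with probability one, then the range of its linear part is a tight class, because the tight scores form a closed cone.

Let $U$ be the space of sums of singleton scores, which has dimension $n(q-1)$. We say that $W$ has *free singletons* if $U\subseteq W$. This holds, for example, when each label of each variable has its own bias. The number of *interaction parameters* is $D(W)=\dim\big((W+U)/U\big)$.

The class $W(G)$ of all scores on a graph $G$ has $D=(q-1)^2|E(G)|$. A graph of treewidth $k-1$ can have $(k-1)n-\binom k2$ edges. On such a graph $\mathcal L_k$ is tight, as is the junction tree LP, which has at most $nq^k$ inequalities (Wainwright and Jordan, 2008). These classes are our benchmark.

For $q=2$ we take $y_i\in\{\pm1\}$ and write $f=(h,J)$ for
$$f(y)=\sum_ih_iy_i+\sum_{i<j}J_{ij}y_iy_j .$$
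The coupling vector $J$ is *balanced* if some $s\in\{\pm1\}^n$ satisfies $s_is_jJ_{ij}\ge0$ for all pairs. In that case the model is supermodular after flipping variables, and $\mathcal L_2$ is tight for every $h$ (see Weller et al., 2016). For any $(h,J)$, we may take uniform singleton marginals and make each pair perfectly correlated or anticorrelated according to the sign of $J_{ij}$. This gives
$$\max_{\mu\in\mathcal L_2}\langle f,\mu\rangle\ \ge\ \sum_{i<j}|J_{ij}|.\tag{1}$$

Larger label sets are handled by restriction. Let $\alpha=(\alpha_i)$ select two distinct labels $\alpha_i=(a_i,b_i)$ for each variable, and let $W^\alpha$ be the binary class obtained by restricting $W$ to these labels. Up to a factor of 4, its couplings are the linear forms
$$I^\alpha_{ij}(f)=\theta_{ij}(b_i,b_j)-\theta_{ij}(a_i,b_j)-\theta_{ij}(b_i,a_j)+\theta_{ij}(a_i,a_j).$$

**Lemma 3.1.** *Fix $a$, and choose the labels $b_i\ne a_i$ independently and uniformly. Then $\mathbb E\,D(W^\alpha)\ge D(W)/(q-1)^2$. If $W$ has free singletons and $\mathcal L_2$ is tight on $W$, then every $W^\alpha$ has both properties.*

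*Proof.* As $ij$ and $(b_i,b_j)$ vary, the forms $I_{ij}^\alpha$ are coordinates on the space of scores modulo $U$. Choose $D(W)$ of them that are linearly independent on $W$. Each is a coupling of $W^\alpha$ with probability $(q-1)^{-2}$, which proves the first claim.

Free singletons clearly survive restriction. For tightness, subtract $\lambda$ from the singleton score of every excluded label. Since $\mathcal L_2$ has finitely many vertices, for large $\lambda$ both the relaxed and the integral optimum give zero mass to these labels. They are then the optima of the restricted problems. ∎

## 4 Analysis

We consider relaxations of increasing strength. Section 4.1 gives an exact answer for the pairwise relaxation, Section 4.2 treats the Sherali–Adams hierarchy, and Section 4.3 allows relaxations designed for the class at hand.

### 4.1 The Pairwise Relaxation

We first describe the convex sets of balanced couplings. A *cut* of a graph is the set of edges between some vertex set and its complement.

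**Theorem 4.1.** *Let $\mathcal C$ be a nonempty convex set of coupling vectors. Let $G$ be the graph on $[n]$ whose edges are the pairs on which some member of $\mathcal C$ is nonzero. The following are equivalent.*

*(a) $\mathcal L_2$ is tight for $(h,J)$ for all $h\in\mathbb R^n$ and $J\in\mathcal C$.*

*(b) $\mathcal L_2$ is tight for $(0,J)$ for all $J\in\mathcal C$.*

*(c) There are $s\in\{\pm1\}^n$, disjoint nonempty cuts $E_1,\dots,E_r$ of $G$, and constants $c_{ij}>0$ such that every $J\in\mathcal C$ satisfies, for some $w\in\mathbb R^r$,*
$$s_is_jJ_{ij}=c_{ij}w_p\quad(ij\in E_p),\qquad s_is_jJ_{ij}\ge0\quad(ij\notin E_1\cup\dots\cup E_r).$$

*In (c), necessarily $r\le n-1$.*

*Proof.* Clearly (a) implies (b). Under (c), flip $s$ on one side of each cut $E_p$ with $w_p<0$. The resulting signs show that $J$ is balanced, which gives (a).

Assume (b). By (1), every $J\in\mathcal C$ is balanced. For $e\in E(G)$, regard $J_e$ as an affine function on the affine hull of $\mathcal C$. None of these functions is identically zero, so some point $J^\circ$ in the relative interior of $\mathcal C$ makes them all nonzero. Flip variables so that $J^\circ_e>0$ for all $e\in E(G)$. This flip defines $s$.

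If $J_e\ge0$ on $\mathcal C$, then $J_e>0$ on the relative interior. Otherwise $J_e$ vanishes on a hyperplane that meets the relative interior. Group the edges of the second kind by their hyperplanes, and call the groups $E_1,\dots,E_r$. Functions in one group are proportional, so the equations in (c) hold with $c_e=J^\circ_e$.

To see that $E_p$ is a cut, choose a relative interior point on its hyperplane and on none of the others. Take nearby points $J',J''\in\mathcal C$ on opposite sides. Both are nonzero on every edge of $G$, and their signs differ exactly on $E_p$. By balance, these signs have the forms $s_i's_j'$ and $s_i''s_j''$. Hence $E_p$ is the cut defined by $\{i:s_i'\ne s_i''\}$.

Finally, the cuts of $G$ form a vector space over $\mathbb F_2$ whose dimension is $n$ minus the number of components. Disjoint nonempty cuts are linearly independent, so $r\le n-1$. ∎

Suppose that the couplings are untied, in the sense that $\mathcal C$ has interior in $\mathbb R^{E(G)}$. Then each $E_p$ is a single bridge. On a bridgeless graph, a convex constraint that leaves the couplings untied can therefore enforce balance only by fixing one flip and enforcing supermodularity. For convex constraints, this explains the difficulty noted by Meshi et al. (2016).

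We can now identify the largest linear classes.

**Theorem 4.2.** *Let $\mathcal L_2$ be tight on a linear class $W$. Assume that $q=2$ or that $W$ has free singletons. Then*
$$\dim W\le n(q-1)+(n-1)(q-1)^2,$$
*with equality if and only if $W=W(T)$ for a spanning tree $T$.*

*Proof.* Trees attain the bound, so it remains to prove the bound and uniqueness.

*Binary bound.* Apply Theorem 4.1 to the subspace $\mathcal C=\{J:(0,J)\in W\}$. Every edge of $G$ takes both signs, so the cuts cover $E(G)$ and $w$ determines $J$. Thus
$$\dim W\le n+\dim\mathcal C\le n+r\le2n-1.$$

*Binary equality.* Now $r=n-1$, so $G$ is connected and the $E_p$ form a basis of its cut space. As they are disjoint, every cut is a union of some of them. In particular, the set $E_p$ containing an edge $ij$ lies in both the star of $i$ and the star of $j$, so it equals $\{ij\}$. Therefore $G$ is a spanning tree $T$, and $\mathcal C$ consists of all couplings on $T$.

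Equality also implies that every $h$ occurs in $W$. So for each $h$ there is a unique $(h,A(h))\in W$ with $A(h)$ vanishing on $T$, and the map $A$ is linear. We must show that $A=0$.

Fix $s\in\{\pm1\}^n$ and $h\perp s$. Add the coupling $\lambda s_is_j$ to $(h,A(h))$ on every edge of $T$. For large $\lambda$, the integral optimum is attained at $\pm s$ and equals
$$\lambda(n-1)+\sum_{i<j}A_{ij}(h)s_is_j.$$
By (1), the relaxed optimum is at least $\lambda(n-1)+\sum_{i<j}|A_{ij}(h)|$. Tightness gives $A_{ij}(h)s_is_j\ge0$ for every pair. The same holds for $-h$, so $A(h)=0$. The hyperplanes $s^\perp$ together span $\mathbb R^n$, and hence $A=0$.

*General $q$.* By Lemma 3.1 and the binary case, $D(W^\alpha)\le n-1$ for every $\alpha$, and therefore $D(W)\le(n-1)(q-1)^2$.

Suppose equality holds. Applying the lemma for each $a$ shows that $D(W^\alpha)=n-1$ for every $\alpha$. By the binary case, the pairs with $I^\alpha_{ij}\not\equiv0$ on $W$ form a spanning tree $T^\alpha$. It suffices to show that $T^\alpha$ does not depend on $\alpha$, because then $W\subseteq W(T^\alpha)$.

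Fix $i$ and all $\alpha_j$ with $j\ne i$. This fixes the forest $T^\alpha-i$, and $T^\alpha$ has exactly one edge from $i$ to each of its components. For $j\neq i$, write $a\sim_jb$ if $I^\alpha_{ij}\equiv0$ when $\alpha_i=(a,b)$. This is an equivalence relation on the labels of $i$.

Any two equivalence relations with at least two classes each must separate a common pair. Indeed, suppose the first separates $a,b$ and the second does not. Choose $c$ separated from both by the second. The first then separates $c$ from $a$ or from $b$.

It follows that each component of $T^\alpha-i$ contains only one $j$ for which $\sim_j$ has more than one class. This $j$ is the neighbor of $i$ in that component for every choice of $\alpha_i$. So changing any one $\alpha_i$ leaves $T^\alpha$ unchanged. ∎

### 4.2 Fixed Levels of the Hierarchy

At higher levels, tightness no longer forces balance. We instead compare the relaxed and integral optima for a random member of the class. No assumption on singleton scores is needed.

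**Theorem 4.3.** *Let $\mathcal L_k$ be tight on a linear class $W$. If $q=2$, then $\dim W\le5.4\,k^2n$. For any $q$ we have $\dim W\le\pi q^{4k}n\ln q$, and this second bound holds even if scores may contain factors on up to $k$ variables.*

*Proof.* Choose real functions $\psi_0=1,\psi_1,\dots,\psi_{q-1}$ on the labels that are orthogonal under the uniform distribution and have maximum absolute value 1. Normalize scores to have mean zero, and expand
$$f=\sum_\beta f_\beta\chi_\beta,\qquad\chi_\beta(y)=\prod_i\psi_{\beta_i}(y_i),$$
where $\beta$ has between 1 and $k$ nonzero entries. We first show that
$$\max_{\mu\in\mathcal L_k}\langle f,\mu\rangle\ge\epsilon\sum_\beta|f_\beta|,\tag{2}$$
with $\epsilon=q^{-2k}$ in general and $\epsilon=2/(\pi k)$ for binary pairwise scores.

In general, let $\mu_S$ have density
$$1+q^{-k}\sum_{\operatorname{supp}\beta\subseteq S}\operatorname{sign}(f_\beta)\chi_\beta$$
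with respect to the uniform distribution. The sum has fewer than $q^k$ terms, so the density is nonnegative. Averaging over a variable deletes exactly the terms that involve it, so the family is consistent. Orthogonality and $\mathbb E\chi_\beta^2\ge q^{-k}$ give (2).

For a binary pairwise score, define a symmetric matrix $R$ on $\{0,\dots,n\}$ with unit diagonal, $R_{0i}=\operatorname{sign}(h_i)/k$ and $R_{ij}=\operatorname{sign}(J_{ij})/k$. For $|S|\le k$, its submatrix on $S\cup\{0\}$ is diagonally dominant, so it is the covariance of a centered Gaussian vector $Z$. Let $\mu_S$ be the law of $(\operatorname{sign}(Z_0Z_i))_{i\in S}$. These laws are consistent, and
$$\mathbb Ey_i=\tfrac2\pi\arcsin R_{0i},\qquad\mathbb Ey_iy_j=\tfrac2\pi\arcsin R_{ij}.$$
Since $\arcsin(1/k)\ge1/k$, we again obtain (2).

We now use the following result.

> **Theorem (Lewis, 1978, case $p=1$).** For every $m$-dimensional subspace of $\mathbb R^N$ there are numbers $c_\beta\ge0$ and unit vectors $u_\beta\in\mathbb R^m$ with $\sum_\beta c_\beta u_\beta u_\beta^\top=I$ such that the subspace is $\{(c_\beta u_\beta^\top g)_{\beta\le N}:g\in\mathbb R^m\}$.

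Apply it to the coefficient vectors of $W$, with $m=\dim W$. Taking traces gives $\sum_\beta c_\beta=m$. By Cauchy–Schwarz, the score corresponding to $g$ satisfies
$$|f(y)|\le\sum_\beta c_\beta|u_\beta^\top g|\le\sqrt m\,\|g\|_2 .$$
For standard Gaussian $g$, each of the $q^n$ values $f(y)$ is thus a centered Gaussian of variance at most $m$. Tightness, (2) and the usual bound on Gaussian maxima yield
$$\epsilon m\sqrt{2/\pi}=\epsilon\,\mathbb E\sum_\beta|f_\beta|\le\mathbb E\max_yf(y)\le\sqrt{2mn\ln q}.$$
Hence $m\le\pi\epsilon^{-2}n\ln q$. In the binary case the constant is $\pi^3\ln2/4<5.4$. ∎

For fixed $k$ and $q$, the largest dimension is therefore $\Theta(n)$.

### 4.3 Arbitrary Relaxations

A relaxation designed for a particular class can exploit its ties. To rule out a large gain, we show that many ties disappear when variables are clamped.

Let $\mathcal K$ be a linear space of coupling vectors, and let $S\subseteq[n]$. A pair $e\subseteq S$ is *untied in $S$* if some $J\in\mathcal K$ has $J_e=1$ and vanishes on every other pair inside $S$. Let $H_S$ be the graph on $S$ formed by these pairs. Once the variables outside $S$ are clamped, couplings not contained in $S$ contribute only singleton scores and constants. So every choice of couplings on $H_S$ can be realized.

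**Theorem 4.4 (Untying).** *If every $H_S$ has average degree at most $d$, where $0<d\le n$, then*
$$\dim\mathcal K\ \le\ \sum_{i=1}^{n-1}(n-i)\min\{1,d/i\}\ \le\ dn\min\{\ln n,\ \ln(en/d)\}.$$
*In particular, some $H_S$ has average degree at least $\dim\mathcal K/(n\ln n)$.*

*Proof.* List the variables in a uniformly random order $v_1,\dots,v_n$. Order the pairs $\{v_i,v_j\}$, $i<j$, first by $j$ and then by $i$. Call a pair a *pivot* if it is the first nonzero coordinate of some member of $\mathcal K$. By Gaussian elimination, there are exactly $\dim\mathcal K$ pivots.

Fix $i<j$ and put $S=\{v_1,\dots,v_i,v_j\}$. Every other pair inside $S$ precedes $\{v_i,v_j\}$. So if $\{v_i,v_j\}$ is a pivot, it is an edge of $H_S$.

The graph $H_S$ depends only on the set $S$. Conditional on this set, $\{v_i,v_j\}$ is uniform among its $\binom{i+1}2$ pairs, of which at most $d(i+1)/2$ are edges. Hence this pair is a pivot with probability at most $\min\{1,d/i\}$. Summing over $i<j$ proves the first inequality. The second follows from
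$$\sum_{i=1}^{n-1}\frac{n-i}i=n\sum_{i=2}^n\frac1i\le n\ln n,\qquad\int_0^n\min\{1,d/x\}\,dx=d\ln(en/d).\qquad∎$$

The bound is sharp up to a constant factor once $d$ exceeds a constant multiple of $\ln n$ (Proposition 5.1).

By a *relaxation for $W$* we now mean any convex set $Q$, with a point $v_y\in Q$ for each labeling and an affine objective $\ell_f$ for each $f\in W$. We require that $\ell_f(v_y)=f(y)$ and that $\ell_f$ depend linearly on $f$. The relaxation is tight on $W$ if $\sup_Q\ell_f=\max_yf(y)$ for all $f\in W$. Its *size* is the number of inequalities if $Q$ is a polyhedron, and the order of the matrix if $Q$ is an affine section of a semidefinite cone. Auxiliary variables are allowed, and $Q$ may depend on $W$ in any way.

Write $\mathrm{COR}_t=\operatorname{conv}\{zz^\top:z\in\{0,1\}^t\}$. We rely on the following published results.

> **Theorem (Kostochka, 1984; Thomason, 1984).** There is a constant $c_0>0$ such that every graph of average degree at least $d\ge2$ has a complete minor on at least $c_0d/\sqrt{\ln d}$ vertices.
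>
> **Theorem (Kaibel and Weltge, 2015, sharpening Fiorini et al., 2015).** A polyhedron that maps affinely onto $\mathrm{COR}_t$ has size at least $1.5^t$.
>
> **Theorem (Lee et al., 2015).** An affine section of a semidefinite cone that maps affinely onto $\mathrm{COR}_t$ has size $2^{\Omega(t^{2/13})}$.

**Theorem 4.5.** *Let $W$ have free singletons, and suppose that*
$$d:=\frac{D(W)}{(q-1)^2\,n\ln n}\ge2.$$
*Put $t=\lceil c_0d/\sqrt{\ln d}\,\rceil$.*

*(a) Every LP relaxation that is tight on $W$ has size at least $1.5^t$.*

*(b) Every semidefinite relaxation that is tight on $W$ has size $2^{\Omega(t^{2/13})}$.*

*(c) If $\mathcal L_k$ is tight on $W$, then $k\ge t$.*

*Proof.* By Lemma 3.1 and Theorem 4.4, there are $\alpha$ and $S$ such that the graph $H_S$ for the couplings of $W^\alpha$ has average degree at least $d$. It therefore contains disjoint connected sets $B_1,\dots,B_t$ with an edge between every two of them.

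Call a labeling *admissible* if $y_i\in\{a_i,b_i\}$ for $i\in S$ and $y_i=a_i$ elsewhere. Put $x_i=\mathbb 1\{y_i=b_i\}$. On admissible labelings, a score $f$ is a quadratic in $(x_i)_{i\in S}$ in which $x_ix_j$ has coefficient $I_{ij}^\alpha(f)$. The edges of $H_S$ are untied and the singletons are free. Hence every pairwise score on $H_S$ is the restriction of a member of $W$.

Choose $f_0\in W$ that restricts to
$$-\sum_{p=1}^t\ \sum_{ij\in E(H_S[B_p])}(x_i-x_j)^2\ -\sum_{i\in S\setminus(B_1\cup\dots\cup B_t)}x_i .$$
Subtract from it a large singleton penalty for every inadmissible label. Then $\max f_0=0$. The maximizers are exactly the admissible labelings $y(z)$, $z\in\{0,1\}^t$, that have $x_i=z_p$ on $B_p$ and $x_i=0$ elsewhere.

For $p<p'$, choose $f_{pp'}\in W$ restricting to $x_ix_j$, where $ij$ is an edge between $B_p$ and $B_{p'}$. Let $f_{pp}=x_i$ for some $i\in B_p$. In both cases $f_{pp'}(y(z))=z_pz_{p'}$. For any coefficients $g_{pp'}$ and all sufficiently large $\lambda$,
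$$\max_y\Big[\lambda f_0(y)+\sum_{p\le p'}g_{pp'}f_{pp'}(y)\Big]=\max_{z\in\{0,1\}^t}\sum_{p\le p'}g_{pp'}z_pz_{p'}.\tag{3}$$

Let $Q$ be tight on $W$, and define
$$Q_0=\{v\in Q:\ell_{f_0}(v)=0\},\qquad\Pi(v)=\big(\ell_{f_{pp'}}(v)\big)_{p\le p'}.$$
The points $v_{y(z)}$ lie in $Q_0$, so $\Pi(Q_0)\supseteq\mathrm{COR}_t$. By (3) and tightness, every linear inequality valid on $\mathrm{COR}_t$ is valid on $\Pi(Q_0)$. Thus $\Pi(Q_0)=\mathrm{COR}_t$. Adding an equation does not increase the size, so (a) and (b) follow.

For (c), suppose $k<t$ and run the construction with only $k+1$ of the sets $B_p$. On any $j\le k$ of the variables $z_p$, give probability $1/k$ to each unit vector and $1-j/k$ to the zero vector. These distributions are consistent, and through $z\mapsto y(z)$ they define a point of $\mathcal L_k$. This point lies in $Q_0$ because $f_0(y(z))$ is identically zero. It gives the value $(k+1)/k$ to
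$$\sum_pz_p-\sum_{p<p'}z_pz_{p'},$$
which is at most 1 on $\{0,1\}^{k+1}$. This contradicts $\Pi(Q_0)=\mathrm{COR}_{k+1}$. ∎

**Corollary 4.6.** *Fix $q$, and for each $n$ let $W_n$ be a linear class with free singletons.*

*(a) If the classes have tight LP relaxations of polynomial size, then $\dim W_n=O(n\log^2n\sqrt{\log\log n})$.*

*(b) Suppose that they have rational bases of polynomial bit length, that $\dim W_n=\omega(n\log^2n\sqrt{\log\log n})$, and that their scores can be maximized in polynomial time. Then MAX-CUT on $t$ vertices has circuits of size $2^{o(t)}$, contrary to the non-uniform exponential time hypothesis. If moreover $\dim W_n\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof.* In (a), Theorem 4.5 gives $d<2$ or $d/\sqrt{\ln d}=O(\log n)$. Hence $d=O(\log n\sqrt{\log\log n})$.

In (b), the functions $f_0$ and $f_{pp'}$ come from rational linear systems of polynomial size and from singleton penalties. They can therefore be chosen with polynomial bit length, as can $\lambda$ in (3) when $g$ encodes a cut function. With these functions as advice, (3) solves MAX-CUT on up to $t(n)$ vertices in time polynomial in $n$. Here $t(n)=\omega(\log n)$, and $t(n)=n^{\Omega(1)}$ under the stronger assumption. Given $t$, take the least $n$ with $t(n)\ge t$. Then $n=2^{o(t)}$ or $n=t^{O(1)}$, respectively. ∎

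Junction trees come close to these bounds throughout. Fix $q$ and let $D\ge n^{1+\epsilon}$. Among classes with free singletons and $D$ interaction parameters, the smallest possible size of a tight LP is $\exp\big((D/n)^{1+o(1)}\big)$. The lower bound is Theorem 4.5(a), and the upper bound comes from graphs of treewidth $O(D/n)$.

## 5 Examples

This section gives tight classes that graph structure does not explain, followed by two limits on how far our results can be strengthened. All models here are binary.

**Tied grids.** On an $m\times m$ grid, use one weight for all edges between each pair of adjacent rows, and one for all edges between each pair of adjacent columns. These are $2(m-1)$ disjoint cuts. By Theorem 4.1, $\mathcal L_2$ is tight for all such weights and all singleton scores, although the treewidth is $m$.

**Frustrated cycles.** On three variables, let $h$ and $J_{23}$ be free and set $J_{12}=J_{13}=h_1/2$. In the relaxation, the terms containing $y_1$ contribute
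$$\tfrac{h_1}2\big(\mathbb E[y_1(1+y_2)]+\mathbb E[y_1(1+y_3)]\big)\le\tfrac{|h_1|}2(2+\mathbb Ey_2+\mathbb Ey_3).$$
Fixing $y_1$ to agree in sign with $h_1$ attains this bound and leaves a single edge. So the class is tight, although its members are unbalanced whenever $h_1\ne0$ and $J_{23}<0$.

**Fully connected models.** The couplings $J_{ij}=w_i+w_j$ give the score $h^\top y+(w^\top y)\sum_jy_j$, up to a constant. For each value of $\sum_jy_j$, this is a linear function on a hypersimplex. The disjunctive formulation of Balas (1998) for these $n+1$ cases is a tight LP of size $O(n^2)$.

The first limit is that the logarithm in the untying theorem is needed. Proofs of the next two propositions are in the appendix.

**Proposition 5.1.** *Let $n$ be even, and let $m$ be an integer with $\ln n\le m\le n/32$. There is a space $\mathcal K$ of dimension at least $\frac{nm}2\lfloor\log_2\frac n{16m}\rfloor$ for which every $H_S$ has average degree at most $112m$.*

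The second limit concerns convex classes. By Theorem 4.1, under $\mathcal L_2$ a convex class with free singletons has at most $n-1$ independent couplings that change sign. No linear bound of this kind holds for $\mathcal L_4$.

**Proposition 5.2.** *Split the variables into nonempty sets $A$ and $B$. Suppose that $J_{ij}\ge1$ for all pairs within $A$ or within $B$, and that $\sum_{i\in A,j\in B}|J_{ij}|\le1/(4n)$. Then $\mathcal L_4$ is tight for every $h$.*

## 6 Conclusion

We have bounded the number of parameters in a linear model whose relaxation is tight before any training takes place. Tying can make a model of large treewidth tractable, but it adds little to the possible dimension. For binary models, trees are exactly optimal under the pairwise relaxation, and junction trees are optimal up to a constant factor at each fixed level. With free singletons, junction trees are optimal up to a factor $O(\log n\sqrt{\log\log n})$ among all polynomial-size LPs. In a larger linear class, tightness can hold only for some of the weights, so it must come from training or from further constraints.

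Several gaps remain. We do not know whether polynomial-size LPs allow more than order $n\log n$ parameters. Proposition 5.1 shows that the average degree of untied graphs cannot settle this. For binary models at level $k$, the largest dimension lies between $\Omega(kn)$ and $O(k^2n)$, and Theorem 4.5(c) gives $O(kn\sqrt{\log k}\,\log n)$ with free singletons. Finally, we have not removed the assumption of free singletons from Theorem 4.5, or from Theorem 4.2 when $q\ge3$.

## Appendix

### A Proof of Proposition 5.1

The construction uses many scales of density, in the spirit of Pyber et al. (1995). Split $[n]$ into halves $A$ and $B$. Independently give each pair in $A\times B$ the color $j\ge1$ with probability $2^{-j}$. Let $\mathcal K$ consist of the couplings supported on $A\times B$ with the following property: for each $v\in A$ and each $j$, the map $u\mapsto J_{vu}$ on the color-$j$ neighbors of $v$ is a polynomial in $u$ of degree less than $m$.

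By interpolation, a pair $vu\subseteq S$ of color $j$, with $v\in A$, is untied in $S$ exactly when $v$ has at most $m$ color-$j$ neighbors in $S$. Also, a binomial variable $N$ with mean $\nu\ge8m$ satisfies
$$\Pr[N\le m]\le2^m\,\mathbb E2^{-N}\le2^me^{-\nu/2}\le e^{-3\nu/8}.\tag{4}$$

*Dimension.* For $j\le\log_2(n/16m)$, each $v\in A$ has at least $8m$ color-$j$ neighbors in expectation. There are fewer than $n^2$ such pairs $(v,j)$. By (4) and $m\ge\ln n$, all of them have more than $m$ neighbors with probability at least $1-1/n$. Each then contributes $m$ dimensions.

*Untied graphs.* Fix $S$ and $v\in A\cap S$. Let $N_j$ count the color-$j$ neighbors of $v$ in $S$, and let $j_0$ be the least $j\ge1$ with $\mathbb EN_j\le8m$. The variable $Y=\sum_{j\ge j_0}N_j$ is binomial with mean at most $16m$, so
$$\mathbb Ee^{2Y}\le e^{16m(e^2-1)}\le e^{104m}.$$

Let $I$ be the largest $i\in\{1,\dots,j_0-1\}$ with $N_{j_0-i}\le m$, or 0 if there is none. Since $\mathbb EN_{j_0-i}>8m2^{i-1}\ge8mi$, inequality (4) gives $\Pr[I=i]\le e^{-3mi}$. Hence $\mathbb Ee^{2mI}\le2$.

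The degree $X_v$ of $v$ in $H_S$ is at most $Y+mI$, so Cauchy–Schwarz gives $\mathbb Ee^{X_v}\le e^{53m}$. These degrees are independent for $v\in A\cap S$, and their sum is $|E(H_S)|$. By Markov's inequality,
$$\Pr\big[|E(H_S)|>56m|S|\big]\le e^{-3m|S|}\le n^{-3|S|}.$$
The sum over nonempty $S$ is at most $1/(n^2-1)$. Both required properties therefore hold with positive probability. ∎

### B Proof of Proposition 5.2

Put $x_i=(1+y_i)/2$, so that the score is $4\sum_{i<j}J_{ij}x_ix_j$ plus singleton terms. Fix $\mu\in\mathcal L_4$, with moments $\mu_i=\mathbb Ex_i$ and $\mu_{ij}=\mathbb Ex_ix_j$. Let $\delta\ge0$ be the sum of $\min\{\mu_i,\mu_j\}-\mu_{ij}$ over all pairs within $A$ or within $B$. We construct a distribution on labelings whose expected score is at least that of $\mu$.

List the variables of $A$ as $x_1,\dots,x_{|A|}$ in order of nonincreasing mean, and set $x_0=1$ and $x_{|A|+1}=0$. Define $u_a=x_a-x_{a+1}$ for $0\le a\le|A|$. Define $x'_b$ and $u'_b$ from $B$ in the same way.

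The product $u_au_b'$ involves at most four variables. Let $P_{ab}$ be its expectation under $\mu$. The matrix $P$ has nonnegative row and column sums and total sum 1. By telescoping,
$$\sum_{a\ge i,\ b\ge j}P_{ab}=\mathbb E[x_ix_j']\qquad(0\le i\le|A|,\ 0\le j\le|B|).\tag{5}$$

We have $P_{ab}\ge-\Pr[u_a=-1]-\Pr[u_b'=-1]$. Each of these probabilities is zero or one of the terms of $\delta$, and each term is used at most $n$ times. So the total negative mass $\operatorname{neg}(P)$ is at most $n\delta$.

Consider the matrices $P'$ with the same row and column sums as $P$ that satisfy
$$\|P'-P\|_1+4\operatorname{neg}(P')\le4n\delta,$$
where the norm is entrywise. They form a compact set containing $P$. Choose one with least negative mass.

If $P'_{ab}<0$, then row $a$ has a positive entry $P'_{ab'}$ and column $b$ has a positive entry $P'_{a'b}$. Subtract a small $\eta>0$ from these two entries, and add it to $P'_{ab}$ and $P'_{a'b'}$. This preserves the row and column sums, increases the distance by at most $4\eta$, and decreases the negative mass by at least $\eta$. That contradicts minimality, so $P'$ is a probability distribution.

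Draw $(a,b)$ from $P'$, and set exactly the first $a$ variables of $A$ and the first $b$ variables of $B$ to 1. Singleton means are unchanged. Within each side the pair moments become $\min\{\mu_i,\mu_j\}$, which gains at least $4\delta$ in score. By (5), each cross moment changes by at most $4n\delta$, which loses at most $4\cdot4n\delta/(4n)=4\delta$. Some labeling therefore scores at least as much as $\mu$. ∎
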